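\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Stratified Experimental Design with an Unknown Kernel:\\ When Labels Recover the Oracle's Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaussian process design chooses which queries to annotate by maximizing information gain, but the gain is defined by a kernel that the designer does not know. We determine when the labels collected along the way can replace that knowledge. The pool is arbitrary, the noise is known and heteroscedastic, and the selection must satisfy a matroid constraint of rank $B$. The true kernel may be any isotropic kernel that is valid in all dimensions, or any member of a known low-dimensional linear family. Label-free selection cannot guarantee a positive fraction of the information gain of an oracle that knows the kernel. We give a label-adaptive policy that comes within $\tilde O(\sqrt a\,B^{3/4})$ of the oracle, where $a$ bounds the signal-to-noise ratio, with no dependence on the embedding dimension. At constant $a$ the rate $B^{3/4}$ is minimax optimal for isotropic kernels, up to logarithms. For linear families the condition $a\ll\sqrt B$ is a sharp threshold: above it, quotas on strata force a constant-factor loss. At arbitrary polynomial signal-to-noise ratio the best ratio under large equal quotas is exactly $1-1/e$, and a polynomial-time stratified greedy rule with a closed-form exploration bonus attains it. This loss is caused by the strata, since under a plain cardinality constraint the ratio returns to one.
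\end{abstract}

\section{Introduction}

A few-shot text-to-SQL system needs a bank of expert-annotated examples, and the annotation budget covers only a small part of the available queries. \citet{pourhabib2026} casts the choice as Gaussian process (GP) experimental design: maximize a heteroscedastic information gain while taking at most one query per semantic stratum in each batch. His greedy rule, SHARP, attains half of the optimum when its kernel is correct. When the kernel is wrong his bound loses a term linear in the budget, with a coefficient that grows with the dimension, and on his pools the bound is negative. In his main experiments a uniform draw inside each stratum does as well as the GP score. He leaves open whether refitting the model from accumulating labels would let the GP do something that geometry cannot.

We answer this question for the kernel, and we use the strongest benchmark available: the best feasible design for the true kernel. Three things make that benchmark hard to reach. First, the labels come from one realization of the process, at locations that depend on earlier labels. Second, the kernel need not be estimable at all, because we assume nothing about the pool and no parametric form. Third, exploration is irreversible. A query annotated in order to learn the kernel uses up capacity in its stratum.

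Our policies do not try to identify the kernel. They keep an ellipsoid of plausible kernel matrices and shrink it only when its members disagree about the annotated set. This happens a polylogarithmic number of times, and each time the policy reads a single bit from the labels. A subsampling inequality then shows that kernels which agree on all small feasible designs also nearly agree on all large ones. The matching lower bounds come from two obstacles: mixing two good designs can be costly, and a strong component of the signal can hide a weaker one until much of the budget is spent. Table~\ref{tab:summary} summarizes the results.

\begin{table}[H]
\centering
\caption{Best worst-case fraction of the oracle's information gain as $B\to\infty$. The pool has polynomial size, the model family has polylogarithmic dimension (Assumption~\ref{assum:family}), and the oracle gains $\Omega(B)$. The constant $\xi>0$ is arbitrary.}
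\label{tab:summary}
\small
\begin{tabular}{lllcl}
\toprule
\textbf{Policy} & \textbf{Constraint} & \textbf{Signal-to-noise ratio} & \textbf{Fraction} & \textbf{Result}\\
\midrule
Label-free & cardinality & $1$ & $0$ & Proposition~\ref{prop:free}\\
Adaptive & any matroid & at most $B^{1/2-\xi}$ & $1$ & Theorem~\ref{thm:oracle}\\
Adaptive & large equal quotas & $B^{1/2+\xi}$ & $<1$ & Theorem~\ref{thm:barrier}(a)\\
Adaptive & large equal quotas & any polynomial & $1-1/e$ & Theorems~\ref{thm:greedy}, \ref{thm:barrier}(b)\\
Adaptive & cardinality & any polynomial & $1$ & Theorem~\ref{thm:card}\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}
\label{sec:formulation}

\subsection{Data Generating Process and Objective}

Let $\mathcal X$ be a pool of $N\ge2$ queries embedded in a Euclidean space. Distinct queries may share an embedding. Each query $x$ can be annotated once, and its label is $f(x)+\epsilon(x)$. Here $f$ is a centered GP with unknown covariance $\Sigma$, and the errors are independent centered Gaussians with known variances $\sigma^2(x)>0$. We divide each label by $\sigma(x)$, so that the vector of all potential labels is
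\[
Y\sim\mathcal N(0,I+K^*),\qquad K^*_{xy}=\frac{\Sigma_{xy}}{\sigma(x)\sigma(y)}.
\]
Write $K_S$ for the principal submatrix of $K$ on $S$. The information gain of $S$ under a positive semidefinite $K$ is
\[
F_K(S)=\tfrac12\log\det(I+K_S),
\]
and we abbreviate $F_*=F_{K^*}$.

The feasible selections form a matroid $\mathcal I$ of rank $B$. A \emph{policy} annotates queries one at a time, using the labels seen so far and possibly its own randomness, and ends with a set $\hat S\in\mathcal I$. Every annotation counts towards $\hat S$, including those made for exploration. The policy is \emph{label-free} if $\hat S$ does not depend on $Y$. Its \emph{regret} is
\[
\OPT-F_*(\hat S),\qquad \OPT=\max_{S\in\mathcal I}F_*(S).
\]
Adaptive selection does not change the formula for the posterior covariance, so $F_*(\hat S)$ is still the information gained about $f$ under the true model.

\subsection{The Model Family}

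\begin{assumption}[Approximately Linear Family]
\label{assum:family}
The policy knows a number $a\ge1$ and a linear space $\mathcal L$ of symmetric $N\times N$ matrices, of dimension $m\ge2$ and containing $I$. The true matrix $K^*\succeq0$ satisfies $K^*_{xx}\le a$ for all $x$ and lies within Frobenius distance $1/(4N)$ of $\mathcal L$.
\end{assumption}

We call $a$ the signal-to-noise ratio. The assumption covers variance-component models, such as unknown weights on several embeddings or unknown signal strengths in the strata. It also covers a nonparametric class. Call $\Sigma$ \emph{isotropic} if
\begin{equation}
\Sigma_{xy}=\int_{[0,\infty]}e^{-t|x-y|^2}\,d\mu(t) \label{eq:schoenberg}
\end{equation}
for a finite positive measure $\mu$, where an atom at $t=\infty$ contributes only at distance zero. By \citet{schoenberg1938}, this includes every continuous radial kernel that is positive definite in all dimensions. In particular it includes the Mat\'ern, squared-exponential and rational quadratic kernels, with every smoothness and length scale, and their mixtures. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance in the pool.

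\begin{lemma}[Isotropic Kernels Have Polylogarithmic Dimension]
\label{lemma:dimension}
For every pool and noise profile there is an explicit space $\mathcal L$ of dimension $m=O(\log(2\Delta)\log(aN))$ such that Assumption~\ref{assum:family} holds for every isotropic $\Sigma$ with $\max_x\Sigma_{xx}/\sigma^2(x)\le a$.
\end{lemma}

Within this class, geometry alone is not enough, even on a line.

\begin{proposition}[Label-Free Selection Has No Constant Guarantee]
\label{prop:free}
For every $\xi>0$ and infinitely many $B$, there are a pool of $O_\xi(B)$ queries in $\mathbb R$ with unit noise and $\log\Delta=O_\xi(\log B)$, and a finite set of squared-exponential kernels with $a=1$, such that the following holds under the constraint $|S|\le B$. Each kernel has $\OPT=\Omega_\xi(B)$, and every label-free policy has $\E F_*(\hat S)\le\xi\,\OPT$ for one of them.
\end{proposition}

All proofs are in Appendix~\ref{app:proofs}.

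\section{The Refitting Algorithms}
\label{sec:algorithm}

\subsection{Plausible Kernels and Their Width}

Fix a failure probability $\delta\in(0,1)$ and put
\[
J=\lfloor24m^2\log(8aN^2)\rfloor+1,\qquad \tau=J+\log(2/\delta),\qquad \beta=30m^3\tau,\qquad \ell=\log(9aN).
\]
Our bounds depend on the model family through
\[
\Psi=J\beta\ell=O\big(m^7\log^3(aN/\delta)\big).
\]
For isotropic kernels, Lemma~\ref{lemma:dimension} makes $\Psi$ polylogarithmic in $aN\Delta/\delta$.

Each policy maintains an ellipsoid
\[
\mathcal E=\Big\{K_0+\sum_{j=1}^m u_jD_j:\ u\in\mathbb R^m,\ |u|\le1\Big\}\subset\mathcal L,
\]
which starts as the Frobenius ball of radius $2aN$ about zero. Write $C=I+K_0$ and $F_0=F_{K_0}$. The ellipsoid is \emph{rounded} if the diagonal of $K_0$ is at most $2a$ and all the matrices $K_0\pm D_j/(2m)$ are positive semidefinite. In that case $C\succeq I$, and we define
\[
\|D\|_S=\big\|C_S^{-1/2}D_SC_S^{-1/2}\big\|_F,\qquad w(S)=\Big(\sum_{j=1}^m\|D_j\|_S^2\Big)^{1/2}.
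\]
We call $w(S)$ the \emph{width} on $S$. By Cauchy--Schwarz, every $K\in\mathcal E$ has $\|K-K_0\|_S\le w(S)$. The width can be computed before $S$ is annotated. If it is small, the plausible kernels agree on the information gain of $S$. If it is large, the labels on $S$ suffice to discard part of $\mathcal E$.

\subsection{Refitting One Bit at a Time}

To \emph{cut along} a nonzero $g\in\mathbb R^m$ is to replace $\mathcal E$ by the smallest ellipsoid containing the part of $\mathcal E$ where $\langle g,u\rangle\le|g|/(2m)$. Algorithm~\ref{alg:refit} cuts until the ellipsoid is rounded and has small width on the annotated set.

\begin{algorithm}[H]
\caption{\textsc{Refit}$(S)$}
\label{alg:refit}
\begin{algorithmic}[1]
\Loop
\If{$(K_0)_{xx}>2a$ for some $x$}
\State cut along $g=((D_i)_{xx})_{i\le m}$
\ElsIf{$z^\top K_0z<|z^\top D_jz|/(2m)$ for some $j$ and $z$}
\State cut along $g=(-z^\top D_iz)_{i\le m}$
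\ElsIf{$w(S)>\beta$} \Comment{the only case that reads labels}
\State $j\gets\arg\max_i\|D_i\|_S$, \quad $A\gets C_S^{-1}(D_j)_SC_S^{-1}/\|D_j\|_S$
\State $g\gets(\tr(A(D_i)_S))_{i\le m}$, \quad $Z\gets Y_S^\top AY_S-\tr(AC_S)$
\State cut along $g$ if $Z\le0$, and along $-g$ otherwise
\Else
\State \textbf{return}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The policy aborts if it meets $g=0$ or if its total number of cuts reaches $J$. Ties and the axes of each new ellipsoid are settled by fixed rules. We call a policy \emph{sign-driven} if it is deterministic and uses the labels only through the comparisons $Z\le0$. All of our policies are sign-driven.

\begin{lemma}[Validity of Refitting]
\label{lemma:valid}
Under Assumption~\ref{assum:family}, the following holds for any sign-driven policy with probability at least $1-\delta$. The policy never aborts, and $\mathcal E$ always contains a matrix $K^\circ$ with $K^\circ\succeq K^*$ and $\|K^\circ-K^*\|_F\le1$. Whenever $\mathcal E$ is rounded, every set $T$ of size at most $B$, annotated or not, satisfies
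\begin{equation}
|F_*(T)-F_0(T)|\le\tfrac12\,\ell\sqrt B\,\big(w(T)+1\big). \label{eq:stability}
\end{equation}
\end{lemma}

\subsection{Exploration by Small Designs}

Equation~\eqref{eq:stability} certifies a design once its width is small. Annotating a full design in order to reduce its width would spend the whole budget. The next lemma shows that small subsets suffice. Write
\begin{equation}
V_K(x\mid S)=\min\big\{z^\top(I+K)z:\ z_x=1,\ \operatorname{supp}z\subseteq S\cup\{x\}\big\} \label{eq:variance}
\end{equation}
for the predictive variance of $Y_x$ given $Y_S$ under $K$, with the abbreviations $V_0$ and $V_*$.

\begin{lemma}[Subsampling Inequality]
\label{lemma:subsample}
Let $\mathcal E$ be rounded. Let $S$ and $O$ be disjoint, with $|O|\le B$ and $V_0(x\mid S)\le b$ for all $x\in O$, where $b\ge1$. For every integer $k\ge12\log(10bB)$,
\[
w(S\cup O)\le\max\Big\{1,\frac{10bB}{k}\Big\}\ \max_{T\subseteq O,\ |T|\le k}w(S\cup T).
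\]
\end{lemma}

\begin{algorithm}[H]
\caption{\textsc{Explore}$(k)$}
\label{alg:explore}
\begin{algorithmic}[1]
\State \textsc{Refit}$(S)$
\While{some $T$ with $|T|\le k$ has $S\cup T\in\mathcal I$ and $w(S\cup T)>\beta$}
\State annotate $T$, \quad $S\gets S\cup T$, \quad \textsc{Refit}$(S)$
\EndWhile
\end{algorithmic}
\end{algorithm}

Each pass through the loop forces a cut. All calls to \textsc{Explore}$(k)$ together therefore annotate at most $Jk$ queries.

\subsection{Optimistic Stratified Greedy Selection}

Algorithm~\ref{alg:explore} searches over subsets. Our polynomial-time alternative adds one term to the SHARP score. For $x\notin S$ let $z$ be the minimizer in Equation~\eqref{eq:variance} under $K_0$, so that $z_x=1$ and $z_S=-C_S^{-1}C_{Sx}$. Put
\begin{equation}
\bar V(x\mid S)=V_0(x\mid S)+\Big(\sum_{j=1}^m(z^\top D_jz)^2\Big)^{1/2}=\max_{K\in\mathcal E}z^\top(I+K)z. \label{eq:score}
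\end{equation}
The first term is the SHARP variance ratio under $K_0$, and the second is an exploration bonus. Algorithm~\ref{alg:greedy} selects $R$ batches, each independent in a matroid $\mathcal M$. The main example is one query per stratum per batch.

\begin{algorithm}[H]
\caption{Optimistic stratified greedy selection}
\label{alg:greedy}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\For{$r=1$ \textbf{to} $R$}
\State $T\gets\emptyset$
\While{some $x\notin S$ has $T\cup\{x\}\in\mathcal M$}
\State \textsc{Refit}$(S)$
\State among such $x$, annotate one maximizing $\bar V(x\mid S)$, and add it to $S$ and $T$
\EndWhile
\EndFor
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

Given a basis of $\mathcal L$, Algorithm~\ref{alg:greedy} uses a number of arithmetic operations, square roots and independence tests that is polynomial in $N$, $R$, $m$ and $\log a$.

\section{Theoretical Results}
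\label{sec:theory}

We first treat moderate signal-to-noise ratios, where the oracle can be matched. We then allow strong signals and isolate the effect of stratification.

\subsection{Theoretical Guarantees: Matching the Oracle}

\begin{theorem}[Oracle Inequality under Matroid Constraints]
\label{thm:oracle}
Let Assumption~\ref{assum:family} hold and let $\mathcal I$ be any matroid of rank $B$. Starting from $S=\emptyset$, run \textsc{Explore}$(k)$ with $k=\lceil\sqrt a\,B^{3/4}+12\log(30aB)\rceil$. Then complete $S$ to a set $\hat S\in\mathcal I$ maximizing $F_0$. With probability at least $1-\delta$,
\[
F_*(\hat S)\ge\OPT-O\big(\Psi\sqrt a\,B^{3/4}\big).
\]
\end{theorem}

The implied constant is absolute. Taking $\delta=1/(2B)$ gives the same bound in expectation, since $\OPT\le B\ell$. By Lemma~\ref{lemma:dimension}, one policy serves all isotropic kernels, whatever the embedding dimension. On the pools of Proposition~\ref{prop:free} it obtains a fraction $1-o(1)$ of the optimum, while label-free policies are held to $\xi$.

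The exponent $3/4$ cannot be improved.

\begin{theorem}[Minimax Lower Bound for Isotropic Kernels]
\label{thm:minimax}
There is an absolute $c>0$ such that for all large $B$ the following exist: a pool with $\Delta\le2$ consisting of $B$ strata of two queries each, noise variances in $[1,2]$, and two isotropic kernels with $a=2$. Every policy that takes at most one query per stratum has expected regret at least $cB^{3/4}(\log B)^{-1/4}$ under one of the two kernels.
\end{theorem}

The construction has two nearly equal designs whose mixtures are worse than both. A policy must annotate about $B^{3/4}$ queries before it can tell which is better, and at that point both switching and staying are costly.

\subsection{Theoretical Guarantees: Arbitrary Signal-to-Noise Ratio}

Theorem~\ref{thm:oracle} becomes trivial when $a$ reaches $\sqrt B$. The guarantee of the greedy rule depends on $a$ only through logarithms.

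\begin{theorem}[Greedy Guarantee without Knowing the Kernel]
\label{thm:greedy}
Let Assumption~\ref{assum:family} hold. Let $\mathcal I$ consist of the unions of $R$ independent sets of $\mathcal M$, and let $B$ be its rank. With probability at least $1-\delta$, Algorithm~\ref{alg:greedy} returns $\hat S\in\mathcal I$ with
\[
F_*(\hat S)\ge\Big(1-\big(1+\tfrac1R\big)^{-R}\Big)\OPT-4\Psi\sqrt B.
\]
\end{theorem}

For $R=1$ the factor is $1/2$, as for a known kernel, and the linear misspecification penalty of \citet{pourhabib2026} is replaced by $4\Psi\sqrt B$. For larger $R$ the theorem covers the union of all batches, and the factor increases to $1-1/e$. Remark~\ref{rem:sqrt} in the appendix shows that an additive term of order $\sqrt B$ is necessary.

\subsection{What Stratification Costs When the Kernel Is Unknown}

The factor $1-1/e$ usually reflects limited computation. Here it binds every policy. By \emph{equal quotas} we mean that the pool is divided into $L$ strata and at most $R$ queries may be taken from each, in any order, so that $B=LR$.

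\begin{theorem}[The Threshold at $\sqrt B$ and the Barrier at $1-1/e$]
\label{thm:barrier}
Fix $\xi>0$. For all large $R$ there are instances with equal quotas and unit noise, each with a finite family of kernels satisfying Assumption~\ref{assum:family} for a common $\mathcal L$, as follows. In both parts $L$ and $m$ are $O_\xi(1)$, $N=O_\xi(B)$, and $\OPT=\Theta_\xi(B\log B)$.
\begin{enumerate}
\item[(a)] With two strata and $a=B^{1/2+\xi}$, every policy has $\E F_*(\hat S)\le(1-c_\xi)\OPT$ for some kernel in the family, where $c_\xi>0$.
\item[(b)] With $a=B^{O_\xi(1)}$, every policy has $\E F_*(\hat S)\le(1-1/e+\xi)\OPT$ for some kernel in the family.
\end{enumerate}
\end{theorem}

Part (a) shows that the range of $a$ in which Theorem~\ref{thm:oracle} matches the oracle has the right exponent. Part (b) and Theorem~\ref{thm:greedy} show that taking one query per stratum per batch, with the score~\eqref{eq:score}, attains the optimal worst-case ratio as $R\to\infty$.

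Without strata the barrier disappears.

\begin{theorem}[Matching the Oracle without Strata]
\label{thm:card}
Let Assumption~\ref{assum:family} hold, let $\mathcal I=\{S:|S|\le B\}$, and let $1/\log B\le\gamma\le1/16$. There is a policy such that, with probability at least $1-\delta$,
\[
F_*(\hat S)\ge(1-16\gamma)\OPT-O\big(\Psi B^{1-\gamma}\big).
\]
\end{theorem}

When $\Psi$ is polylogarithmic in $B$, taking $\gamma$ to be a large multiple of $\log\log B/\log B$ gives $(1-o(1))\OPT-o(B)$. The policy takes blocks of queries for as long as their gain is very large. After that the remaining predictive variances are small enough for Lemma~\ref{lemma:subsample}. A best block is always a nearly safe commitment under a cardinality constraint. Under quotas it may use up the wrong strata.

\paragraph{Relation to \citet{krause2007}.} The closest earlier work is by Krause and Guestrin, who posed the trade-off between exploration and exploitation for GP design with unknown kernel parameters. They bound the advantage of sequential designs in terms of the entropy of a prior on the parameters, and they analyze several exploration strategies. \citet{hoang2014} approximate the Bayes-optimal policy for such a prior. \citet{krause2008robust} choose one label-free design for a finite list of objectives, at the price of a larger budget. Our guarantees use no prior on the kernel and no extra budget, and they hold for each true kernel in a nonparametric class. We know of no earlier sublinear regret bound, or matching lower bound, against the oracle design on an arbitrary pool. Bayesian optimization with unknown hyperparameters \citep{berkenkamp2019,ziomek2024} concerns a different objective, the maximum of $f$. Submodular bandits \citep{yue2011,chen2017} assume noisy observations of the marginal gains themselves, which are not available here.

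\paragraph{Borrowed ideas.} Optimistic greedy selection comes from the submodular bandit papers just cited, and its matroid analysis follows \citet{fisher1978}. The cuts are the shallow cuts of \citet{gls1988}, and \citet{cohen2020} used ellipsoid cuts to learn a parameter online. The statistic $Z$ is the quadratic form behind the variance-component estimators of \citet{rao1971}. The union bound over short transcripts is from adaptive data analysis \citep{dwork2015}. The reweighting in Lemma~\ref{lemma:subsample} is the one used for covariance estimation with missing entries \citep{lounici2014}. Theorem~\ref{thm:barrier}(b) encodes in a GP the triangular instance for online matching \citep{karp1990}, and the factor in Theorem~\ref{thm:greedy} also appears in online $b$-matching \citep{kp2000}. The exchange step in Theorem~\ref{thm:card} is a block version of the analysis of greedy volume maximization \citep{civril2009}.

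\paragraph{Scope of the argument.} The results are asymptotic. The factor $\Psi$ has not been optimized, the bounds say nothing at a budget of a few dozen labels, and we report no experiments. The additive terms are negligible only when $\OPT$ is large. For a Mat\'ern-$\nu$ kernel on a $d$-dimensional cube, the maximum gain is of order $B^{d/(2\nu+d)}$ up to logarithms \citep{janz2026}. On pools with that growth and constant $a$, the additive term is negligible for $d>6\nu$ in Theorem~\ref{thm:oracle} and for $d>2\nu$ in Theorem~\ref{thm:greedy}. The policies of Theorems~\ref{thm:oracle} and~\ref{thm:card} use exhaustive search; exact maximization is NP-hard even for a known kernel \citep{pourhabib2026}. The kernels in Theorem~\ref{thm:barrier} satisfy Assumption~\ref{assum:family}, but we do not claim that they are isotropic.

\section{Conclusion}

Refitting the kernel gives the GP a role that no label-free rule can play. For isotropic kernels in any dimension, it raises the guaranteed fraction of the oracle's information gain from zero to one, and the minimax regret at constant signal-to-noise ratio is $B^{3/4}$ up to logarithms. For linear families under equal quotas, the oracle is out of reach beyond signal-to-noise ratio $\sqrt B$, and optimistic stratified greedy selection attains the best worst-case ratio over polynomial signal strengths. It remains open whether the barrier at $1-1/e$ occurs within the isotropic class, and what can be achieved when the noise variances must also be learned.

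\appendix

\section{Mathematical Background}
\label{app:background}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms.

\subsection{Information Gain and Matroids}

The Schur complement formula gives $F_K(S\cup\{x\})-F_K(S)=\frac12\log V_K(x\mid S)$. By Equation~\eqref{eq:variance}, $V_K(x\mid S)$ is nonincreasing in $S$ and lies in $[1,1+K_{xx}]$. Hence $F_K$ is monotone and submodular, and the marginal gains of $F_*$ are at most $\ell$.

For $S\in\mathcal I$ let $\OPT(S)=\max\{F_*(S'):S\subseteq S'\in\mathcal I\}$. If $S\cup T\in\mathcal I$, then
\begin{equation}
\OPT(S)-\OPT(S\cup T)\le|T|\,\ell. \label{eq:commit}
\end{equation}
To see this, take a basis $S'$ attaining $\OPT(S)$ and extend $S\cup T$ to a basis inside $S'\cup T$. The new basis omits at most $|T|$ elements of $S'$.

\subsection{Ellipsoids and the Width}

The shallow-cut formula \citep[Ch.~3]{gls1988} shows that a cut multiplies the volume of $\mathcal E$ by
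\begin{equation}
\Big(1+\frac1{2(m-1)}\Big)^{\frac{m-1}2}\Big(1-\frac1{2(m+1)}\Big)^{\frac{m+1}2}\le e^{-1/(16(m+1))}\le e^{-1/(24m)}. \label{eq:volume}
\end{equation}
If $\mathcal E$ is rounded, then $\pm D_j\preceq2mK_0$. Since $\sum_j|u_j|\le\sqrt m$,
\begin{equation}
I+K\preceq\kappa C\quad\text{for all }K\in\mathcal E,\qquad\kappa=3m^{3/2}. \label{eq:dominate}
\end{equation}
For any basis $(z_i)$ of $\mathbb R^S$ that is orthonormal in the inner product given by $C$,
\begin{equation}
\|D\|_S^2=\sum_{i,i'}(z_i^\top Dz_{i'})^2. \label{eq:basis}
\end{equation}
In particular $\|D\|_S$ and $w(S)$ are nondecreasing in $S$. Put $|A|_C=\|C^{1/2}AC^{1/2}\|_F$. If $A$ is symmetric and supported on $S\times S$, Cauchy--Schwarz gives
\begin{equation}
|\tr(AD)|\le|A|_C\,\|D\|_S. \label{eq:dual}
\end{equation}

\subsection{Concentration and Embedding}

We use three standard facts.
\begin{enumerate}
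\item[(F1)] If $v$ is a standard Gaussian vector, $M$ is symmetric and $\tau\ge1$, then $|v^\top Mv-\tr M|\le4\tau\|M\|_F$ with probability at least $1-2e^{-\tau}$ \citep[see][Example~2.12]{blm2013}.
\item[(F2)] A symmetric $n\times n$ matrix with zero diagonal and independent random signs above it has norm $O(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$. An $n\times n'$ standard Gaussian matrix has norm $O(\sqrt n+\sqrt{n'}+t)$ with probability at least $1-2e^{-t^2}$ \citep[Section~4.4]{vershynin2018}.
\item[(F3)] A symmetric matrix with zero diagonal is a matrix of squared Euclidean distances if and only if it is negative semidefinite on the vectors orthogonal to $\one$ \citep{schoenberg1935}.
\end{enumerate}

\section{Proofs of Main Results}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lemma:dimension}]
Put $s_{xy}=|x-y|^2$ and let $\mu_0$ be the total mass of $\mu$, so that $\mu_0\le a\sigma(x)\sigma(y)$ for all $x,y$. The function $\varphi(s)=\int_{[0,\infty)}e^{-ts}d\mu(t)$ is analytic on $\operatorname{Re}s>0$ and bounded there by $\mu_0$.

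Cover the nonzero values of $s_{xy}$ by $\lfloor2\log_2\Delta\rfloor+1$ disjoint intervals $[s_i,2s_i)$. On the $i$th interval expand $\varphi$ about $3s_i/2$. Cauchy's estimate bounds the $j$th coefficient by $\mu_0(3s_i/2)^{-j}$, and $|s-3s_i/2|\le s_i/2$. The Taylor polynomial of degree $q$ therefore has error at most $\mu_03^{-q}$.

Let $\mathcal L$ be spanned by $I$ and by the matrices with entries
\[
\frac{\one\{s_{xy}=0\}}{\sigma(x)\sigma(y)}\qquad\text{and}\qquad\frac{s_{xy}^{\,j}\,\one\{s_i\le s_{xy}<2s_i\}}{\sigma(x)\sigma(y)},\quad0\le j\le q.
\]
Then $K^*$ is within Frobenius distance $Na3^{-q}$ of $\mathcal L$. Take $q=\lceil\log_3(4aN^2)\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Fix large integers $M$ and $Q$, and let $B$ be a large multiple of $Q^M$. For $1\le j\le M$, group $j$ has $k_j=BQ^{j-M}$ sites at the points $j+iB^{-4j}$, $1\le i\le k_j$. Each site holds $B/k_j$ queries. Kernel $j$ is $(k_j/B)\exp(-B^{8j+1}|x-y|^2)$.

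Fix $j$. Form one block from each site of the groups $l\le j$, and one block from each whole group $l>j$. Kernel $j$ is entrywise within $B^{-5}$ of the matrix that equals $k_j/B$ inside blocks and zero between them. The function $K\mapsto\log\det(I+K)$ is $1$-Lipschitz in nuclear norm on positive semidefinite matrices. So, up to an error of at most one,
\[
F_*(S)=\tfrac12\sum_{\text{blocks }P}\log\big(1+k_j|S\cap P|/B\big).
\]
Selecting all of group $j$ gives $\OPT\ge\frac12k_j\log2-1$. If $S$ has $n_j$ queries in group $j$, concavity of the logarithm gives
\[
2F_*(S)\le\frac{k_jn_j}{B}+\sum_{l<j}k_l\log\Big(1+\frac{k_j}{k_l}\Big)+M\log(1+B)+2.
\]
A label-free policy has $\E n_j\le B/M$ for some $j$. For that kernel,
\[
\frac{\E F_*(\hat S)}{\OPT}\le\frac1{\log2}\Big(\frac1M+\sum_{i\ge1}Q^{-i}\log(1+Q^i)\Big)+o(1),
\]
which is below $\xi$ for large $M$, $Q$ and $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:valid}]
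\emph{Step 1: a ball that should survive.} Put $\eta=1/(4N)$. Let $K^\circ$ be the Frobenius projection of $K^*$ onto $\mathcal L$, plus $2\eta I$. Let $\mathcal B\subset\mathcal L$ be the Frobenius ball of radius $\eta$ about $K^\circ$. Every $K\in\mathcal B$ has the form $K^*+2\eta I+H$ with $\|H\|_F\le2\eta$. Hence
\[
K\succeq K^*,\qquad\|K-K^*\|_F\le1,\qquad K_{xx}\le2a,\qquad\|K\|_F\le\tr K\le2aN.
\]
The initial ellipsoid thus contains $\mathcal B$, and it has $(8aN^2)^m$ times its volume. By Equation~\eqref{eq:volume}, fewer than $J$ cuts have been made as long as $\mathcal B\subseteq\mathcal E$. It remains to show that each cut preserves $\mathcal B$ and has $g\ne0$. Below, $u$ is the coordinate vector of an arbitrary $K\in\mathcal B\subseteq\mathcal E$.

\emph{Step 2: cuts that do not read labels.} In the first case of Algorithm~\ref{alg:refit}, $\langle g,u\rangle=K_{xx}-(K_0)_{xx}<0$. In the second, $z^\top Kz\ge0$ gives $\langle g,u\rangle\le z^\top K_0z<|g|/(2m)$. Both cuts preserve $\mathcal B$, and the strict inequalities force $g\ne0$.

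\emph{Step 3: one fixed test.} Consider the third case for a fixed set $S$ and a fixed rounded $\mathcal E\supseteq\mathcal B$. Pad $A$ with zeros. Then $|A|_C=1$ and $|g|\ge g_j=\|D_j\|_S>\beta/\sqrt m$. By Equation~\eqref{eq:dominate}, $I+K^*\preceq I+K^\circ\preceq\kappa C$, so $(I+K^*)^{1/2}A(I+K^*)^{1/2}$ has Frobenius norm at most $\kappa$. By (F1),
\begin{equation}
|Z-\tr(A(K^*-K_0))|\le4\kappa\tau \label{eq:test}
\end{equation}
with probability at least $1-2e^{-\tau}$. Also $\langle g,u\rangle=\tr(A(K-K_0))$, and $|\tr(A(K-K^*))|\le1$ by Equation~\eqref{eq:dual} and $C\succeq I$. When Equation~\eqref{eq:test} holds, therefore,
\[
|Z-\langle g,u\rangle|\le5\kappa\tau=\frac{\beta}{2m^{3/2}}\le\frac{|g|}{2m},
\]
and the cut chosen by the sign of $Z$ preserves $\mathcal B$.

\emph{Step 4: adaptivity.} Draw the whole vector $Y$ in advance. Any string of fewer than $J$ signs, fed to the policy, determines the ellipsoid and the set $S$ at the next test, if there is one, without reference to $Y$. There are fewer than $2^J$ such strings. With probability at least $1-2^{J+1}e^{-\tau}\ge1-\delta$, Equation~\eqref{eq:test} holds for every string whose ellipsoid contains $\mathcal B$. By induction the actual run then preserves $\mathcal B$ throughout.

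\emph{Step 5: stability.} Let $\lambda_i$ be the eigenvalues of $C_T^{-1/2}(I+K^*_T)C_T^{-1/2}$. Then
\[
\Big(\sum_i(\lambda_i-1)^2\Big)^{1/2}=\|K^*-K_0\|_T\le w(T)+1,\qquad\lambda_i\ge\frac1{\|C_T\|}\ge\frac1{3aN}.
\]
For $\lambda\ge1$ we have $\log\lambda\le\lambda-1$. For $\lambda<1$, the inequality $\lambda\log(1/\lambda)\le1-\lambda$ gives $\log(1/\lambda)\le(1-\lambda)(1+\log(1/\lambda))$. Thus $|\log\lambda_i|\le\ell|\lambda_i-1|$. Since $F_*(T)-F_0(T)=\frac12\sum_i\log\lambda_i$, Cauchy--Schwarz gives Equation~\eqref{eq:stability}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:subsample}]
The claim is trivial if $k\ge B$, so let $k<B$. Restrict all matrices to $S\cup O$, and replace each matrix $M$ among $C,D_1,\dots,D_m$ by $PMP^\top$, where
\[
P=\begin{pmatrix}C_S^{-1/2}&0\\-C_{OS}C_S^{-1}&I\end{pmatrix}.
\]
For each $T\subseteq O$ this acts as an invertible congruence on the submatrices indexed by $S\cup T$, so it preserves $\|D_j\|_{S\cup T}$. Now $C$ is block diagonal, with an identity block and a Schur complement. Hence $C\succeq I$ and its diagonal is at most $b$.

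Let $T$ contain each element of $O$ independently with probability $p=k/(2B)$. We claim that every symmetric $D$ satisfies
\begin{equation}
\E\|D\|_{S\cup T}^2\ge\frac{p^2}{12b^2}\,s^2,\qquad s=\|D\|_{S\cup O}. \label{eq:fisher_sub}
\end{equation}
Put $A=C^{-1}DC^{-1}$, so that $\tr(AD)=s^2$ and $|A|_C=s$. Put $\zeta_i=\one\{i\in T\}/p-1$ for $i\in O$ and $\zeta_i=0$ for $i\in S$. These variables are independent and centered, with variances at most $1/p$. Define
\[
\hat A_{ij}=(1+\zeta_i)(1+\zeta_j)A_{ij}\quad(i\ne j),\qquad\hat A_{ii}=(1+\zeta_i)A_{ii}.
\]
Then $\hat A$ is supported on $S\cup T$ and $\E\hat A=A$. By Equation~\eqref{eq:dual} and Cauchy--Schwarz,
\begin{equation}
s^4=\big(\E\tr(\hat AD)\big)^2\le\E|\hat A|_C^2\cdot\E\|D\|_{S\cup T}^2. \label{eq:cs}
\end{equation}
To bound the first factor, write $a_i=Ae_i$ and $X_i=e_ia_i^\top+a_ie_i^\top-A_{ii}e_ie_i^\top$, and expand
\[
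\hat A=A+\sum_i\zeta_iX_i+\sum_{i<j}\zeta_i\zeta_jA_{ij}(e_ie_j^\top+e_je_i^\top).
\]
The random coefficients $1$, $\zeta_i$ and $\zeta_i\zeta_j$ are orthogonal in $L^2$. Since $C\succeq I$,
\[
\|A\|_F^2\le\sum_ia_i^\top Ca_i=\tr(ACA)\le\tr(ACAC)=s^2.
\]
Using $|vv'^\top|_C^2=(v^\top Cv)(v'^\top Cv')$, we get $|X_i|_C\le2\sqrt b\,(a_i^\top Ca_i)^{1/2}+b|A_{ii}|$, and hence $\sum_i|X_i|_C^2\le9b^2s^2$. Likewise $|e_ie_j^\top+e_je_i^\top|_C\le2b$. Therefore
\[
\E|\hat A|_C^2\le s^2\Big(1+\frac{9b^2}p+\frac{2b^2}{p^2}\Big)\le\frac{12b^2}{p^2}\,s^2.
\]
With Equation~\eqref{eq:cs} this proves Equation~\eqref{eq:fisher_sub}.

Sum Equation~\eqref{eq:fisher_sub} over $D=D_1,\dots,D_m$. Since $\E|T|\le k/2$, the Chernoff bound gives $\Pr(|T|>k)\le e^{-k/6}\le p^2/(24b^2)$. On that event we use $w(S\cup T)\le w(S\cup O)$. It follows that
\[
\max_{T\subseteq O,\ |T|\le k}w(S\cup T)^2\ge\frac{p^2}{24b^2}\,w(S\cup O)^2,
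\]
and $\sqrt{24}\,b/p\le10bB/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Work on the event of Lemma~\ref{lemma:valid}, and let $S$ be the annotated set when \textsc{Explore} returns. Then $|S|\le Jk$, so $\OPT(S)\ge\OPT-Jk\ell$ by Equation~\eqref{eq:commit}.

Let $S\cup O\in\mathcal I$ with $O$ disjoint from $S$. Every $T\subseteq O$ with $|T|\le k$ has $S\cup T\in\mathcal I$, and so $w(S\cup T)\le\beta$ by the stopping rule. Since $V_0\le1+2a\le3a$, Lemma~\ref{lemma:subsample} gives $w(S\cup O)\le30\sqrt a\,B^{1/4}\beta$. By Equation~\eqref{eq:stability},
\[
|F_*(S\cup O)-F_0(S\cup O)|\le16\beta\ell\sqrt a\,B^{3/4}
\]
for all feasible completions at once. The maximizer of $F_0$ therefore satisfies
\[
F_*(\hat S)\ge\OPT-Jk\ell-32\beta\ell\sqrt a\,B^{3/4}.
\]
Finally, $k=O(\sqrt a\,B^{3/4})$.
\end{proof}

The lower bounds need a way to compare two kernels that remains valid under adaptive sampling.

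\begin{lemma}[Adaptive Indistinguishability]
\label{lemma:tv}
Let $C(t)=I+K+tD$ be positive definite for $0\le t\le1$. Consider a policy that stops after at most $n$ annotations. Suppose every set $T$ that it can annotate satisfies $\|C(t)_T^{-1/2}D_TC(t)_T^{-1/2}\|\le\rho$ for all $t$. Then the laws of its transcript under $K$ and $K+D$ are within total variation distance $\rho\sqrt n/2$.
\end{lemma}

\begin{proof}
A transcript is an ordered set $T$ together with its labels $y$. Its density $p_t$ is the $\mathcal N(0,C(t)_T)$ density at $y$, multiplied by the policy's selection and stopping probabilities. These probabilities are at most one and do not depend on $t$. Put $M=C(t)_T^{-1/2}D_TC(t)_T^{-1/2}$ and $v=C(t)_T^{-1/2}y$. Then
\[
-\partial_t^2\log p_t=v^\top M^2v-\tfrac12\tr M^2\le\rho^2|v|^2.
\]
The quantity $|v|^2$ is the sum of the squared standardized one-step prediction errors. Under $p_t$ each has conditional mean one, so $\E_t|v|^2\le n$.

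There are finitely many ordered sets and the densities have Gaussian tails, so we may differentiate $\int p_t=1$ twice under the integral. This gives $\E_t(\partial_t\log p_t)^2=-\E_t\partial_t^2\log p_t\le\rho^2n$. The total variation distance is at most $\frac12\int_0^1\E_t|\partial_t\log p_t|\,dt\le\rho\sqrt n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Step 1: the pool.} By (F2) and a union bound over index sets, there are an absolute $c_0$ and a symmetric $B\times B$ matrix $W$, with zero diagonal and entries $\pm1$ elsewhere, such that
\[
\|W\|\le c_0\sqrt B,\qquad\|W_U\|\le c_0\sqrt{|U|\log B}\quad\text{for all }U\subseteq[B].
\]
Stratum $i$ is $\{u_i,v_i\}$. List the $u$-queries first and, for a small absolute constant $\varepsilon\le1/(4c_0)$, put
\[
X=\frac{\varepsilon}{\sqrt B}\begin{pmatrix}W&W\\W&0\end{pmatrix},\qquad\Sigma_\theta=I+\one\one^\top+\theta X,\qquad\tfrac12\le\theta\le1.
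\]
The matrix $X'$ with entries $\log(1+X_{xy})$ has $\|X'\|\le\|X\|+2\varepsilon^2=O(\varepsilon)$. By (F3), $(\log2)(\one\one^\top-I)-X'$ is the matrix of squared distances of a Euclidean point set, and $\Delta\le2$ for that set. On it, $\Sigma_\theta$ has the form~\eqref{eq:schoenberg}, with mass $2\theta$ at $t=1$ and mass $1-\theta$ at each of $t=0$ and $t=\infty$. The noise variance is $1$ at each $u_i$ and $s\in[1,2]$ at each $v_i$, with $s$ chosen below. Thus $a=2$.

By monotonicity we may assume that the policy fills every stratum. Identify a design with the set $T\subseteq[B]$ of strata in which it takes $v_i$, and put $n=|T|$. Let $h_\theta(T)$ be its information gain with the term $\one\one^\top$ removed from $\Sigma_\theta$. By the matrix determinant lemma, the true gain exceeds $h_\theta(T)$ by an amount in $[0,\frac12\log(1+B)]$.

\emph{Step 2: mixing is costly.} Let $P_T$ be the coordinate projection on $T$. Let $H_T$ be diagonal, with entries $1+s$ on $T$ and $2$ elsewhere. Put
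\[
M_T=\frac{\theta\varepsilon}{\sqrt B}\,H_T^{-1/2}(W-P_TWP_T)H_T^{-1/2},\qquad\psi(y)=\log(1+y)-y+\frac{y^2}2.
\]
Since $\tr M_T=0$,
\[
2h_\theta(T)=(B-n)\log2+n\log(1+1/s)-\tfrac12\tr M_T^2+\tr\psi(M_T).
\]
We compare each term with its linear interpolation between $T=\emptyset$ and $T=[B]$, noting that $M_{[B]}=0$. The first two terms are linear in $n$. For the third, counting entries gives
\[
\tr M_T^2-\Big(1-\frac nB\Big)\tr M_\emptyset^2=\theta^2\varepsilon^2\Big(\frac1{1+s}-\frac14\Big)\frac{n(B-n)}B\ge\frac{\varepsilon^2}{48}\cdot\frac{n(B-n)}B.
\]
For the fourth, all the matrices $M_T$ have norm $O(\varepsilon)$, and $\psi'(y)=y^2/(1+y)$. Differentiating along segments shows that $\tr\psi$ is $O(\varepsilon^2)$-Lipschitz in nuclear norm among them. The matrix $M_T-M_\emptyset$ has rank at most $2n$, and $M_T$ has rank at most $2(B-n)$. Hence
\[
\Big|\tr\psi(M_T)-\Big(1-\frac nB\Big)\tr\psi(M_\emptyset)\Big|\le\Big(1-\frac nB\Big)O(\varepsilon^3n)+\frac nB\,O\big(\varepsilon^3(B-n)\big).
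\]
For small $\varepsilon$ there is therefore an absolute $c_1>0$ with
\begin{equation}
h_\theta(T)\le\Big(1-\frac nB\Big)h_\theta(\emptyset)+\frac nB\,h_\theta([B])-c_1\frac{n(B-n)}B. \label{eq:mixing}
\end{equation}

\emph{Step 3: balancing the two pure designs.} The value $h_\theta([B])=\frac B2\log(1+1/s)$ does not depend on $\theta$. With $X_0=\varepsilon W/\sqrt B$, the value $h_\theta(\emptyset)=\frac12\log\det(2I+\theta X_0)$ lies between $\frac B2\log\frac32$ and $\frac B2\log2$. We can thus choose $s\in[1,2]$ so that the two values agree at $\theta=3/4$. Using $\tr X_0=0$,
\[
\frac{d}{d\theta}h_\theta(\emptyset)=-\frac\theta4\tr\big(X_0^2(2I+\theta X_0)^{-1}\big)\le-c_2B
\]
for an absolute $c_2>0$.

The two kernels are $\theta=3/4\mp\zeta$, with $\zeta=(B\log B)^{-1/4}$. Call the $v$-queries wrong under the first kernel and the $u$-queries wrong under the second. By Equation~\eqref{eq:mixing}, a design with $n'$ wrong queries has regret at least
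\begin{equation}
c_2\zeta n'+c_1n'(B-n')/B-\tfrac12\log(1+B). \label{eq:wrong}
\end{equation}

\emph{Step 4: the first annotations cannot separate the kernels.} Put $q=\lfloor\zeta B\rfloor$. On a feasible set of at most $q$ queries, $X$ has norm at most $2c_0\varepsilon\sqrt{q\log B/B}$. Lemma~\ref{lemma:tv} thus applies to the first $q$ annotations with $\rho=4c_0\varepsilon\zeta\sqrt{q\log B/B}$. It bounds the total variation distance by $2c_0\varepsilon\zeta^2\sqrt{B\log B}\le1/2$.

At least half of the first $q$ queries are of one type. So under one of the two kernels, with probability at least $1/4$, the final design has $n'\ge q/2$. If $n'\le B/2$, the second term of Equation~\eqref{eq:wrong} is at least $c_1q/4$. Otherwise the first term is at least $c_2\zeta B/2$. Regret is never negative, so its expectation is $\Omega(\zeta B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
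Work on the event of Lemma~\ref{lemma:valid}. Since $K^*\preceq K^\circ\in\mathcal E$, Equations~\eqref{eq:variance} and~\eqref{eq:score} give $\bar V(x\mid S)\ge V_*(x\mid S)$ for every candidate. Let $x_t$ be the $t$th selected query and $S_t=\{x_1,\dots,x_t\}$. Write $\bar V_t$, $V_{0,t}$ and $V_{*,t}$ for the three variances of $x_t$ given $S_{t-1}$, computed with the ellipsoid in use at step $t$. Put $e_t=\frac12\log(\bar V_t/V_{*,t})\ge0$.

\emph{Step 1: the total overestimate.} Divide the steps into at most $J$ runs in which the ellipsoid is constant, and consider a run $t_0,\dots,t_1$. Because \textsc{Refit} returned just before step $t_1$, we have $w(S_{t_1-1})\le\beta$. By Equation~\eqref{eq:dominate}, the last step has $e_{t_1}\le\frac12\log(3a\kappa)\le\beta\ell$.

For $t_0\le t<t_1$, let $z_t$ be the vector in Equation~\eqref{eq:score} divided by $\sqrt{V_{0,t}}$. It is $C$-orthogonal to every vector supported on $S_{t-1}$. The $z_t$ are therefore $C$-orthonormal, and they are supported on $S_{t_1-1}$. By Equation~\eqref{eq:basis},
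\[
\sum_{t_0\le t<t_1}\Big(\frac{\bar V_t}{V_{0,t}}-1\Big)^2=\sum_{t_0\le t<t_1}\sum_j(z_t^\top D_jz_t)^2\le\beta^2.
\]
So the sum of $\frac12\log(\bar V_t/V_{0,t})$ over these steps is at most $\frac12\beta\sqrt B$. The remaining part of $e_t$ telescopes:
\[
\sum_{t_0\le t<t_1}\tfrac12\log\frac{V_{0,t}}{V_{*,t}}=(F_0-F_*)(S_{t_1-1})-(F_0-F_*)(S_{t_0-1})\le2\beta\ell\sqrt B,
\]
by Equation~\eqref{eq:stability}. Each run contributes at most $4\beta\ell\sqrt B$, and so $\sum_te_t\le4\Psi\sqrt B$.

\emph{Step 2: one batch.} Write an optimal set as $O_1\cup\dots\cup O_R$ with each $O_i\in\mathcal M$. Let $S^{(r)}$ be the annotated set after batch $r$. At the $h$th step of that batch, at most $h-1$ elements of $O_i\setminus S^{(r)}$ are ineligible, since they are independent and spanned by the $h-1$ queries already in the batch. At the end of the batch all of them are ineligible. If we sort them by the last step at which they are eligible, the $h$th element is therefore eligible at step $h$.

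By submodularity, the bound $\bar V\ge V_*$ and the greedy choice, the true marginal gain of that element over $S^{(r)}$ is at most $\frac12\log\bar V_t$ for the corresponding step $t$. Put $G_r=\OPT-F_*(S^{(r)})$, and let $E_r$ be the sum of $e_t$ over batch $r$. Summing over the elements of $O_1,\dots,O_R$,
\[
G_r\le R\sum_{t\in\text{batch }r}\tfrac12\log\bar V_t=R\,(G_{r-1}-G_r+E_r).
\]
Thus $G_r\le\frac R{R+1}(G_{r-1}+E_r)$. Iterating gives $G_R\le(1+1/R)^{-R}\OPT+\sum_te_t$.
\end{proof}

\begin{remark}[The additive term is necessary]
\label{rem:sqrt}
Take $B$ strata with quota one, each holding one query of each of $M$ types. Kernel $j$ is diagonal, with entry $\xi/\sqrt B$ on type $j$ and zero elsewhere. Then $\OPT=\Theta(\xi\sqrt B)$, and the gain is proportional to the number of selected queries of type $j$. Under the zero kernel, some type $j$ is selected at most $B/M$ times in expectation. By Lemma~\ref{lemma:tv}, the policy has $\E F_*(\hat S)\le(1/M+\xi/2)\OPT$ under kernel $j$. So no constant ratio is possible with an additive term $o(\sqrt B)$.
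\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix integers $L,Q\ge2$ and real numbers $\gamma>0$ and $\alpha>1/2$. Implied constants may depend on these four parameters. Put $\varepsilon=1/Q$ and $n=\lfloor(1-\varepsilon)R\rfloor$. The pool consists of the triples $(i,\omega,r)\in[L]\times[Q]^L\times[R]$, where $i$ is the stratum.

\emph{Step 1: a matrix of low rank that looks nonsingular on small sets.} There is an $N\times N$ matrix $G\succeq0$ with
\begin{equation}
\rank G\le R,\qquad\|G\|=O(1),\qquad G_T\succeq cI\quad\text{whenever }|T|\le n, \label{eq:mask}
\end{equation}
where $c>0$ is a constant. Take $G=H^\top H$, where $H$ is $R\times N$ with independent $\mathcal N(0,1/R)$ entries. By (F2), $\|H\|\le c'$ with probability tending to one, for a constant $c'$. For a fixed unit vector $v$ and $t\le1$, the chi-squared lower tail gives $\Pr(|Hv|\le t)\le(\sqrt e\,t)^R$. The unit vectors with at most $n$ nonzero entries have a $\rho$-net of size at most $2^N(3/\rho)^n$. Since $N=O(R)$ and $n\le(1-\varepsilon)R$, for a small constant $\rho$ a union bound gives $|Hv|\ge2c'\rho$ on the whole net with probability tending to one. Then $|Hv|\ge c'\rho$ for all such unit vectors, which proves Equation~\eqref{eq:mask}.

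\emph{Step 2: the kernels.} A \emph{secret} is a permutation $\pi$ of $[L]$ together with a word $\omega^*\in[Q]^L$. It defines nested sets
\[
Z_k=\big\{(i,\omega,r):\ i\in\{\pi(k),\dots,\pi(L)\},\ \omega_l=\omega^*_l\text{ for all }l\le k\big\},\qquad1\le k\le L.
\]
Let $P_k$ be the coordinate projection on $Z_k$, and put
\[
K^*=\sum_{k=1}^LA_kP_kGP_k,\qquad A_k=B^{\gamma+(L-k)\alpha},\qquad\Phi=\frac R2\sum_{k=1}^L\log A_k.
\]
There are $O(1)$ secrets, so Assumption~\ref{assum:family} holds with $m=O(1)$ and $a=O(A_1)$.

The oracle can take the sets $U_k=\{(\pi(k),\omega^*,r):r\le n\}$ for $1\le k\le L$. The $k$th component of $K^*$ is present on $U_k$ and absent on $U_1,\dots,U_{k-1}$. The conditional covariance of the labels on $U_k$ given those earlier sets is therefore at least $cA_kI$. By the chain rule,
\begin{equation}
\OPT\ge(1-\varepsilon)\Phi-O(B). \label{eq:opt_lower}
\end{equation}
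For any feasible $S$, the first $k-1$ components have total rank at most $(k-1)R$. The eigenvalues of $K^*_S$ after the largest $(k-1)R$ are thus $O(A_k)$. Every $A_k$ is at least $B^\gamma$, so
\begin{equation}
F_*(S)\le\Phi-\tfrac12(B-\rank K^*_S)\,\gamma\log B+O(B). \label{eq:rank_gain}
\end{equation}

\emph{Step 3: each component hides the later ones.} Draw the secret uniformly at random. Let $T_k$ consist of the first $n$ queries that the policy annotates in $Z_k$, or of all such queries if there are fewer. Fix $k<L$ and condition on $\pi(1),\dots,\pi(k-1)$ and $\omega^*_1,\dots,\omega^*_k$. These determine $Z_1,\dots,Z_k$. Stop the policy as soon as it has annotated $n$ queries of $Z_k$, if that happens.

Write $K^*=K+D$, where $K$ is the sum of the first $k$ components. On every set that the stopped policy can annotate, Equation~\eqref{eq:mask} gives $I+K+tD\succeq cA_kP_k$ and $0\preceq D\preceq O(A_{k+1})P_k$. Lemma~\ref{lemma:tv} applies with $\rho=O(B^{-\alpha})$. The laws of $T_k$ under $K^*$ and under $K$ are therefore within total variation distance $O(B^{1/2-\alpha})=o(1)$. Under $K$, the set $T_k$ is independent of the rest of the secret.

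\emph{Step 4: wasted capacity.} Fix $j\in\{2,\dots,L\}$. For $k<j$, call $(i,\omega,r)\in T_k$ \emph{wasted} if $i\in\{\pi(j),\dots,\pi(L)\}$ and $\omega_{k+1}\ne\omega^*_{k+1}$. Let $W_k$ be the number of wasted elements of $T_k$. Under the conditioning of Step 3, a fixed element of $Z_k$ meets these two conditions with probability
\[
p_k=(1-\varepsilon)\frac{L-j+1}{L-k+1}.
\]
By Step 3, $\E W_k\ge p_k\E|T_k|-o(B)$.

The wasted elements of $T_k$ lie in $Z_k\setminus Z_{k+1}$. They are therefore distinct for different $k$ and lie outside $Z_j$, but they use capacity in the strata that contain $Z_j$. Hence $|\hat S\cap Z_j|\le(L-j+1)R-\sum_{k<j}W_k$.

On $\hat S$, component $k$ has rank at most $\min\{R,|\hat S\cap Z_k|\}\le|T_k|+R-n$. Components $j,\dots,L$ together have rank at most $|\hat S\cap Z_j|$. Using $|T_k|\le n$ and $p_k\le1$,
\begin{align*}
\E\rank K^*_{\hat S}&\le(L-j+1)R+\sum_{k<j}\big(R-n+(1-p_k)\E|T_k|\big)+o(B)\\
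&\le B-n\sum_{k<j}p_k+o(B)=B\big(1-(1-\varepsilon)^2\chi\big)+o(B),
\end{align*}
where $\chi=\frac hL\sum_{l=h+1}^L\frac1l$ and $h=L-j+1$.

\emph{Step 5: parameters.} We have $\Phi=\frac12(\gamma+\alpha(L-1)/2)B\log B$. By Equations~\eqref{eq:opt_lower} and~\eqref{eq:rank_gain}, $\OPT=\Theta(B\log B)$, and some secret satisfies
\[
\frac{\E F_*(\hat S)}{\OPT}\le\frac1{1-\varepsilon}\Big(1-\frac{(1-\varepsilon)^2\chi\gamma}{\gamma+\alpha(L-1)/2}\Big)+o(1).
\]
For (a), take $L=2$ and $h=1$, so that $\chi=1/4$. Take $\gamma=\xi/3$, $\alpha=1/2+\xi/3$ and $Q$ large. The diagonal of $K^*$ is $O(B^{1/2+2\xi/3})$, which is at most $B^{1/2+\xi}$ for large $B$. For (b), take $\alpha=1$ and $h=\lfloor L/e\rfloor$, so that $\chi\to1/e$ as $L\to\infty$. Choose $L$ large, and then $\gamma$ and $Q$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
\emph{The policy.} Put $k=\lceil B^{1-\gamma}\rceil$, start from $S=\emptyset$, and repeat the following.
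\begin{enumerate}
\item Run \textsc{Explore}$(2k)$. Stop if $B-|S|<2k$.
\item Let $T$ maximize $F_0(S\cup T)$ over the $k$-sets disjoint from $S$. If $F_0(S\cup T)-F_0(S)\ge\frac k8\log B$, call $T$ a \emph{rich block}, annotate it, add it to $S$, and return to item 1.
\item Otherwise let $T'$ be the result of $k$ greedy steps for $F_0$ starting from $S$. Complete $S\cup T'$ to a $B$-set maximizing $F_0$, annotate it, and stop.
\end{enumerate}
Work on the event of Lemma~\ref{lemma:valid}. We follow the decrease of $\OPT(S)$ as $S$ grows.

\emph{Step 1: an exchange inequality.} Let $T$ be a $k$-set disjoint from $S$, and let $n=B-|S|\ge k$. We claim that
\begin{equation}
\OPT(S)-\OPT(S\cup T)\le\log\binom nk+\max_{|U|=k}F_*(S\cup U)-F_*(S\cup T). \label{eq:exchange}
\end{equation}
Let $S\cup O$ attain $\OPT(S)$, with $|O|=n$ and $O$ disjoint from $S$. Treating these sets as fixed, let $G$ and $G'$ be the true conditional covariances of $Y_O$ given $Y_S$ and given $Y_{S\cup T}$. Then $G-G'$ is positive semidefinite of rank at most $k$. With eigenvalues in decreasing order, Weyl's inequality gives $\lambda_{i+k}(G)\le\lambda_i(G')$. For a positive semidefinite matrix, the product of the $k$ largest eigenvalues is at most the sum of the principal minors of order $k$. Hence
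\[
\det G\le\prod_{i\le k}\lambda_i(G)\prod_{i\le n-k}\lambda_i(G')\le\binom nk^2\max_{|U|=k}\det G_U\max_{|U'|=n-k}\det G'_{U'}.
\]
Here $\frac12\log\det G_U=F_*(S\cup U)-F_*(S)$. The minor $\det G'_{U'}$ vanishes if $U'$ meets $T$, and otherwise $\frac12\log\det G'_{U'}\le\OPT(S\cup T)-F_*(S\cup T)$. Taking logarithms proves Equation~\eqref{eq:exchange}.

\emph{Step 2: rich blocks.} Put $e_0=\beta\ell\sqrt B$. In item 2, Equation~\eqref{eq:stability} shows that $F_0$ and $F_*$ differ by at most $e_0$ on every $S\cup U$ with $|U|\le k$. A rich block therefore has true gain at least $\frac k8\log B-2e_0$. By Equation~\eqref{eq:exchange}, it lowers $\OPT(S)$ by at most
\[
k\log(eB/k)+2e_0\le2\gamma k\log B+2e_0.
\]
Let $r\le B^\gamma$ be the number of rich blocks. Their true gains sum to at most $\OPT$, so $rk\log B\le8(\OPT+2re_0)$. Together they lower $\OPT(S)$ by at most $16\gamma\,\OPT+4B^\gamma e_0$.

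\emph{Step 3: the remaining losses.} By Equation~\eqref{eq:commit}, exploration costs at most $2Jk\ell$ in total, and $T'$ costs at most $k\ell$. Stopping in item 1 costs at most $2k\ell$.

In item 3, the $k$ greedy gains for $F_0$ are nonincreasing and sum to less than $\frac k8\log B$. Every remaining query therefore has $V_0(x\mid S\cup T')\le B^{1/4}$. The hypothesis on $\gamma$ forces $B\ge e^{16}$, so $k\ge12\log(10B^{5/4})$. Exploration has made the width at most $\beta$ on every feasible $S\cup T'\cup T$ with $|T|\le k$. By Lemma~\ref{lemma:subsample}, every feasible completion of $S\cup T'$ has width at most $10B^{1/4+\gamma}\beta$. By Equation~\eqref{eq:stability}, maximizing $F_0$ in place of $F_*$ costs at most $11\beta\ell B^{3/4+\gamma}$.

Since $3/4+\gamma\le1-\gamma$, all the losses other than $16\gamma\,\OPT$ sum to $O(\Psi B^{1-\gamma})$.
\end{proof}

\end{document}
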